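# How Much Can Averaged Predictions of Constant Step Size SGD Beat the Best Logistic Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Babichev and Bach (2018) observed that averaging the predictions of stochastic gradient descent with a constant step-size $\gamma$ can outperform the best linear model, by an amount of order $\gamma$. In this paper, we determine how large this gain can be for logistic regression with features in the unit ball, in the limit of infinitely many observations. As $\gamma\to0$, the largest gain in log-loss over all data distributions does not vanish: it tends to $W(1/e)\approx0.278$, where $W$ is the Lambert function. If the best parameter has norm at most $B$, the largest gain is $W(1/e)\,(1-\log(1/\gamma)/B)_++o(1)$, uniformly in $B$. For every sufficiently large $\gamma$, we construct a three-dimensional problem on which the best linear model is a coin flip, while averaged predictions have loss $O(\log\gamma/\gamma)$. We show that this order is optimal. With $K$ classes, the small-step constant becomes $W((K-1)/e)$.

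## 1 INTRODUCTION

With a constant step-size, the iterates of stochastic gradient descent (SGD) keep fluctuating, and some averaging is needed to obtain a good predictor. For generalized linear models, Babichev and Bach (2018) proposed to average the predicted means rather than the parameters. The result is a mixture of linear models, and they found that it is sometimes better than every single one of them.

It is well known that mixtures can help under mis-specification. The effect is called hypercompression in Bayesian inference (Grünwald and van Ommen, 2017), and it motivates objectives designed for ensembles (Masegosa, 2020). Mixtures of sigmoids also give regret bounds that methods restricted to the model cannot reach (Hazan et al., 2014; Foster et al., 2018; Di Gennaro et al., 2026). The mixture produced by SGD is unusual in that nothing optimizes it: it comes from gradient noise alone, and its proved advantage is proportional to the step-size.

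The goal of this paper is to find out how good this mixture can be. We consider logistic regression with features of norm at most one and a unique best parameter, and we study the limit of infinitely many observations. Our main contributions are:

- We show in Section 3 that the gain over the best linear model never exceeds $W(1/e)+\gamma/8$, in any dimension.
- We show in Section 4 that three points in the plane achieve a gain arbitrarily close to $W(1/e)$ or better, however small $\gamma$ is. We also obtain the asymptotically exact trade-off between the gain, a small step-size, and the norm of the best parameter.
- For large $\gamma$, we construct in Section 5 a distribution, depending on $\gamma$, on which no linear model beats a coin flip and averaged predictions have loss $O(\log\gamma/\gamma)$. We prove a matching lower bound.
- We extend the small-step constant to $K$ classes in Section 6.

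## 2 CONSTANT STEP SIZE SGD FOR LOGISTIC REGRESSION

We observe i.i.d. pairs $(x_n,y_n)$, with $y\in\{0,1\}$ and features $\Phi(x)\in\mathbb R^d$. We write
$$Z=(2y-1)\Phi(x),\qquad \sigma(m)=\frac1{1+e^{-m}},\qquad \ell(m)=-\log\sigma(m),$$
and $m_\pm=\max(\pm m,0)$. The loss of a linear model is $F(\theta)=\mathbb E\,\ell(\theta^\top Z)$, and SGD is the Markov chain
$$\theta_n=\theta_{n-1}+\gamma\,\sigma(-\theta_{n-1}^\top Z_n)\,Z_n. \tag{1}$$

**Assumptions.** Throughout, $\|\Phi(x)\|\le1$ and $F$ has a unique minimizer $\theta_*$. We let $F_*=F(\theta_*)\le\log2$. For features of norm at most $R$, replace $\gamma$ by $\gamma R^2$ and $\|\theta_*\|$ by $R\|\theta_*\|$.

In examples we only give the law of $Z$. Any such law is realized by drawing an independent fair label $y$ and setting $x=\Phi(x)=(2y-1)Z$.

**Averaging predictions.** The estimator of Babichev and Bach (2018) is $\bar{\bar\mu}_n(x)=\frac1{n+1}\sum_{i=0}^n\sigma(\theta_i^\top\Phi(x))$, and $\mathcal G(\bar{\bar\mu}_n)$ denotes its log-loss on unseen data. For a stationary distribution $\pi$ of Eq. (1), the averaged probability of the observed label and the corresponding loss are
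$$\bar p(z)=\int\sigma(\theta^\top z)\,d\pi(\theta),\qquad \mathcal G_\pi=-\mathbb E\log\bar p(Z).$$
The following standard facts are proved in the supplementary material.

**Lemma 1.** *For every $\gamma>0$, stationary distributions exist, and all have finite second moments. From any fixed $\theta_0$, almost surely, $\liminf_n\mathcal G(\bar{\bar\mu}_n)\ge\inf_\pi\mathcal G_\pi$. If $Z$ takes finitely many values, then also $\limsup_n\mathcal G(\bar{\bar\mu}_n)\le\sup_\pi\mathcal G_\pi$.*

All our bounds on $\mathcal G_\pi$ hold for *every* stationary distribution, and all our examples have finite support. They therefore describe the algorithm from any initialization, whether or not $\pi$ is unique.

**Stationarity equations.** Let $\theta\sim\pi$ be independent of $Z$, and put $m=\theta^\top Z$ and $q=\sigma(-m)$. One step of SGD preserves $\mathbb E\theta$ and $\mathbb E\|\theta\|^2$, which gives
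$$\mathbb E[qZ]=0, \tag{2}$$
$$-\mathbb E[qm]=\tfrac\gamma2\,\mathbb E\big[q^2\|Z\|^2\big]. \tag{3}$$
It also preserves $\mathbb E\|\theta-\theta_*\|^2$, so by convexity and Jensen's inequality,
$$\mathcal G_\pi\le\mathbb E F(\theta)\le F_*+\gamma/2. \tag{4}$$
Such relations are classical (Bach and Moulines, 2013; Yaida, 2019; Dieuleveut et al., 2020).

By Eq. (4), averaging predictions can lose at most $\gamma/2$ against the best linear model. We study the opposite direction, through the *largest gain*
$$\Delta(\gamma,B)=\sup\,(F_*-\mathcal G_\pi).$$
The supremum is over all dimensions, all distributions satisfying our assumptions with $\|\theta_*\|\le B$, and all stationary $\pi$. We write $\Delta(\gamma)=\Delta(\gamma,\infty)$.

## 3 WARM-UP: AN ENTROPY BOUND

Let $H$ be the binary entropy, and let $W$ be the inverse of $u\mapsto ue^u$ on $[0,\infty)$. We use two elementary identities:
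$$\ell(m)=H(\sigma(-m))-m\,\sigma(-m),\qquad \max_m\ m\,\sigma(-m)=w:=W(1/e). \tag{5}$$
The maximum is attained where $(m-1)e^m=1$, that is, at $m=1+w$.

**Proposition 1.** *If $\gamma\le4$ and $\mathcal G_\pi\le\log2$, then*
$$F_*\le H\big(1-e^{-\mathcal G_\pi}\big)+\gamma/8. \tag{6}$$
*Consequently, $\Delta(\gamma)\le w+\gamma/8$ for all $\gamma>0$.*

*Proof.* Let $\bar q=\mathbb Eq$. Since $H''\le-4$, the function $q\mapsto H(q)+\gamma q^2/2$ is concave. Eqs. (3) and (5) then give
$$F_*\le\mathbb E\,\ell(m)\le\mathbb E\big[H(q)+\gamma q^2/2\big]\le H(\bar q)+\gamma\bar q^2/2.$$
By Jensen's inequality, $\mathcal G_\pi\ge-\log(1-\bar q)$. Thus $\bar q\le1-e^{-\mathcal G_\pi}\le1/2$, and Eq. (6) follows.

Writing $\mathcal G_\pi=\ell(a)$, we have $1-e^{-\mathcal G_\pi}=\sigma(-a)$. Hence $F_*-\mathcal G_\pi\le a\sigma(-a)+\gamma/8\le w+\gamma/8$. The remaining cases are immediate: if $\mathcal G_\pi>\log2$ the gain is negative, and if $\gamma>4$ then $w+\gamma/8>\log2$. ∎

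This bound does not vanish with $\gamma$, although on any fixed problem the iterates concentrate around $\theta_*$ as $\gamma\to0$. We now show that its constant is nevertheless the right one.

## 4 SMALL STEP SIZES

### 4.1 EARLIER WORK

**Averaging parameters.** The output is a linear model, so the gain is never positive. For smooth and strongly convex problems, the excess loss is $O(\gamma^2)$ (Dieuleveut et al., 2020).

**Averaging predictions.** Under the same regularity assumptions, Babichev and Bach (2018, Proposition 1) obtain $\mathcal G_\pi-F_*=\gamma\bar{\bar B}^{\rm mis}+O(\gamma^2)$ for a fixed distribution, with a coefficient of either sign.

The moment condition in Eq. (2) also underlies conditional herding (Gelfand et al., 2010) and gradient equilibrium (Angelopoulos et al., 2025). In the latter setting, Ge and Tibshirani (2026) show that averaging predicted means preserves the residual moments and, for losses convex in the mean, is no worse than using a random iterate. None of these results determines how large the gain over $\theta_*$ can be.

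### 4.2 A THREE-POINT EXAMPLE

Fix $a>0$ and $B\ge\max(a,2)$, and let $M=B-1$. The vector $Z\in\mathbb R^2$ equals
$$z_0=\Big(\frac aB,\,0\Big)\ \text{ with probability }1-2\varepsilon,\qquad z_\pm=\Big(-\frac MB,\,\pm\frac1{\sqrt B}\Big)\ \text{ with probability }\varepsilon\text{ each},$$
where $\varepsilon$ is defined by
$$(1-2\varepsilon)\,a\,\sigma(-a)=2\varepsilon M\sigma(M). \tag{7}$$
The three points lie in the unit ball and span the plane, so $F$ is strictly convex. Eq. (7) says that $\theta_*=(B,0)$. The distribution does not depend on $\gamma$.

**Proposition 2.** *In this example, $F_*=\ell(a)+a\sigma(-a)+O(1/B)$. For every $\gamma\ge e^{-B}$ and every stationary $\pi$,*
$$\mathcal G_\pi\le\ell(a)+a\sigma(-a)\,\frac{(\log(1/\gamma))_+}{B}+O\Big(\frac{\log B}B\Big).$$
*The implied constants depend only on $a$.*

This result and the following ones are proved in the supplementary material. The idea is that the two rare points have mass of order $1/B$ and loss about $B$ under $\theta_*$, so they carry a fixed share of $F_*$. Their losses are almost linear with opposite slopes in the second coordinate, and SGD performs a random walk along it. Occasionally the walk gives one of them a probability of order $\min(\gamma,1)$. This is enough to reduce its loss under the mixture from $B$ to $(\log(1/\gamma))_++O(\log B)$.

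With $a=1+w$ and $B$ large, the best linear model has loss about $0.524$. Averaged predictions have loss at most about $0.246$, simultaneously for all $\gamma\ge e^{-\sqrt B}$. By varying $a$, we see that Eq. (6) is tight up to the term $\gamma/8$ at every level of $F_*$ in $(0,\log2)$.

### 4.3 THE LARGEST GAIN

The example is also optimal in its dependence on $B$.

**Proposition 3.** *For every $\gamma>0$,*
$$W(1/e)\le\Delta(\gamma)\le W(1/e)+\gamma/8.$$
*Moreover, there is a universal constant $C$ such that, whenever $L=\log(1/\gamma)\ge3$ and $B\in(0,\infty]$,*
$$\Big|\,\Delta(\gamma,B)-W(1/e)\Big(1-\frac LB\Big)_+\Big|\le C\,\frac{\log L}L.$$

There is thus a threshold at $B=\log(1/\gamma)$. Below it, the gain vanishes uniformly as $\gamma\to0$. Above it by any fixed factor, the largest gain stays bounded away from zero. This is compatible with the expansion in Section 4.1, where the distribution is fixed before $\gamma\to0$.

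The proof also identifies what a small step-size can achieve. For every $\lambda\ge0$, it shows that
$$\mathcal G_\pi\ge\mathbb E\min\big\{\ell(\theta_*^\top Z),\ \lambda+\log2\big\}-2\sqrt{\gamma e^{\lambda}}. \tag{8}$$
At best, averaging predictions truncates the losses of the best linear model near the level $\log(1/\gamma)$.

## 5 LARGE STEP SIZES

When $\theta_*=0$, the best linear model predicts $1/2$ everywhere and there is nothing to truncate. With a large step-size, averaged predictions resemble the voted perceptron (Freund and Schapire, 1999), and they can then be almost perfect even in this situation.

**Proposition 4.** *There are universal constants $C$ and $\gamma_0$ such that, for every $\gamma\ge\gamma_0$:*

- *(a) There is a law of $Z$ on seven points of the unit ball of $\mathbb R^3$, depending on $\gamma$, for which $\theta_*=0$, $F_*=\log2$, and $\mathcal G_\pi\le C\log\gamma/\gamma$ for every stationary $\pi$.*
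- *(b) In any dimension, if $F_*\ge1/2$, then $\mathcal G_\pi\ge\log\gamma/(20\gamma)$ for every stationary $\pi$.*

*In particular, $\log2-\Delta(\gamma)=\Theta(\log\gamma/\gamma)$ as $\gamma\to\infty$.*

**The construction.** We make no attempt to optimize the constants, which are very large. Let
$$b=10^{-2},\qquad\kappa=10^{-6},\qquad\eta=\gamma^{-2},\qquad\varepsilon=\frac{8\log\gamma}{\kappa b\gamma},$$
and let $P_0=1-(202+24\kappa)\varepsilon$ and $\delta=\kappa\varepsilon/(2P_0)$. With $e_1,e_2,e_3$ the canonical basis, the law of $Z$ is:

| Point | Probability |
|---|---|
| $e_1$ and $e_2$ | $(1-\kappa/2)\,\varepsilon$ each |
| $-be_1$ and $-be_2$ | $\varepsilon/b$ each |
| $v=\frac12(1,1,-\eta)$ | $13\kappa\varepsilon$ |
| $-v$ | $12\kappa\varepsilon$ |
| $z_0=\delta\eta\,e_3$ | $P_0$ |

These points span $\mathbb R^3$ and $\mathbb EZ=0$, so $\theta_*=0$ is the unique minimizer.

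**Why it works.** Each of the first two coordinates of $\theta$ follows a sawtooth. It waits near zero, jumps up by about $\gamma$, and descends in small steps. Each is positive about half of the time, as Eq. (2) requires. Since they are not synchronized, their *sum* is of order $\gamma$ for clearly more than half of the time.

The points $\pm v$ make $\eta$ times the third coordinate slowly track a quantile of this sum, close to the median. The third coordinate therefore settles at a large positive value, and the point $z_0$, which carries almost all the mass, is predicted correctly with high confidence. The six rare points give a typical iterate a large loss. Under the mixture, each of them costs only a constant times its probability.

The step-size in this example is large relative to the largest feature norm, but $\gamma\,\mathbb E\|Z\|^2$ is only $O(\log\gamma)$.

## 6 MULTICLASS MODELS

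We now let $y\in\{1,\dots,K\}$ and $p=\mathrm{softmax}(\Theta\Phi(x))$, where the columns of $\Theta\in\mathbb R^{K\times d}$ each sum to zero. The SGD update $\Theta\leftarrow\Theta+\gamma(e_y-p)\Phi(x)^\top$ preserves this constraint. We assume again that $\|\Phi(x)\|\le1$ and that the best parameter is unique. The largest gain $\Delta_K(\gamma)$ is defined as before, by averaging the vectors $p$.

**Proposition 5.** *For every $K\ge2$ and $\gamma>0$,*
$$W\Big(\frac{K-1}e\Big)\le\Delta_K(\gamma)\le W\Big(\frac{K-1}e\Big)+\gamma.$$

Since $W((K-1)/e)=\log K-\log\log K-1+o(1)$, with many classes an arbitrarily small step-size can remove almost all of the loss. In our example, the best linear model has loss $\log K-1+o(1)$, and averaged predictions have loss at most $\log\log K+o(1)$.

## 7 CONCLUSION

We have determined how far averaging predictions can improve on the best logistic model at both ends of the range of step-sizes. Small steps can lose at most $\gamma/2$, and they can gain $W(1/e)$ by tempering confident errors. Large steps can turn a model with no predictive power into an almost perfect predictor.

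Our examples are extremal, and we have not studied how many observations are needed before the gain appears. This question remains open, as do the exact value of $\Delta(\gamma)$ at intermediate step-sizes and the size of the gain on natural data.

## SUPPLEMENTARY MATERIAL

A prime on a state variable denotes its value after one step of SGD, and $\theta^{(k)}$ is the $k$-th coordinate of $\theta$. We repeatedly use $\ell(m)\ge m_-$.

### A PROOF OF LEMMA 1

Since $F$ is convex with a unique minimizer, $F(\theta)\ge c\|\theta\|-C$ for some $c>0$ and $C$. By convexity and the bound on the gradients, for every $u\in\mathbb R^d$,
$$\mathbb E\big[\|\theta'-u\|^2\mid\theta\big]\le\|\theta-u\|^2-2\gamma\big(F(\theta)-F(u)\big)+\gamma^2. \tag{9}$$

**Moments.** Taking $u=0$ and using Jensen's inequality, $\mathbb E[\|\theta'\|\mid\theta]\le\|\theta\|-\gamma c/2$ outside a ball. The increments are bounded. Hence, for a small $\lambda>0$, the function $V(\theta)=e^{\lambda\|\theta\|}$ satisfies $\mathbb E[V(\theta')\mid\theta]\le\rho V(\theta)+C_1$ with $\rho<1$. Iterating,
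$$\mathbb E[V(\theta_n)\mid\theta_0]\le\rho^nV(\theta_0)+C_1/(1-\rho).$$
For a stationary $\pi$ and any $k$, this gives $\int\min(V,k)\,d\pi\le\int\min\{\rho^nV+C_1/(1-\rho),k\}\,d\pi$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\int V\,d\pi<\infty$. Integrating Eq. (9) with $u=\theta_*$ now justifies Eq. (4).

**Trajectories.** Fix $\theta_0$. The martingale differences $\|\theta_i\|^2-\mathbb E[\|\theta_i\|^2\mid\theta_{i-1}]$ are bounded in $L^2$, so their averages tend to zero almost surely. Summing Eq. (9) with $u=0$ yields $\limsup_n\frac1n\sum_{i<n}\|\theta_i\|<\infty$. The empirical measures of the iterates are thus almost surely tight.

Let $P$ be the transition operator, which preserves bounded continuous functions. For $f$ in a countable measure-determining family of such functions, the same martingale argument gives $\frac1n\sum_{i<n}(Pf-f)(\theta_i)\to0$ almost surely. Every weak limit point of the empirical measures is therefore stationary, which also proves existence.

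Along a subsequence converging to $\pi$, the averages of $\sigma(\theta_i^\top z)$ converge to $\bar p(z)>0$ for every $z$. Fatou's lemma gives the bound on the lower limit. If $Z$ has finite support, the losses converge to $\mathcal G_\pi$ along the subsequence, which gives the bound on the upper limit. ∎

### B PROOF OF PROPOSITION 2

The next lemma expresses that a stationary random walk must feel a restoring force.

**Lemma 2.** *Let $h>0$, let $t$ be an integrable random variable, and let $p_+,p_-$ be random variables in $[0,1]$. Assume that, for every Lipschitz function $\phi$,*
$$\mathbb E\big[\phi(t+h(1-p_+))+\phi(t-h(1-p_-))-2\phi(t)\big]=0.$$
*Then $\mathbb Ep_+=\mathbb Ep_-\ge\dfrac h{8(h+\mathbb E|t|)}$.*

*Proof.* Taking $\phi(u)=u$ gives $\mathbb Ep_+=\mathbb Ep_-=:r$. Let $T=h+2\mathbb E|t|$, and let $\phi$ be the Huber function whose derivative is $u/T$ clipped to $[-1,1]$.

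The event $\mathcal E=\{|t|\le2\mathbb E|t|\}$ has probability at least $1/2$. On $\mathcal E$, both moves stay in $[-T,T]$, where $\phi$ is quadratic. Using convexity outside $\mathcal E$, and then $(1-p)^2\ge1-2p$,
$$0\ge-h\,\mathbb E|p_+-p_-|+\frac{h^2}{2T}\,\mathbb E\big[\big((1-p_+)^2+(1-p_-)^2\big)1_{\mathcal E}\big]\ge-2hr+\frac{h^2}{2T}(1-4r).$$
Hence $r\ge h/(4(T+h))$. ∎

**The best linear model.** Eq. (7) gives $2\varepsilon=a\sigma(-a)/B+O(B^{-2})$. Therefore
$$F_*=(1-2\varepsilon)\ell(a)+2\varepsilon\,\ell(-M)=\ell(a)+a\sigma(-a)+O(1/B).$$

**The rare points.** Let $\theta\sim\pi$, $u=M\theta^{(1)}/B$ and $t=\theta^{(2)}/\sqrt B$, so that $\theta^\top z_\pm=-u\pm t$. Eq. (7) implies $(1-2\varepsilon)a/M\ge\varepsilon$, and so
$$F(\theta)\ge\varepsilon u_-+\varepsilon(u+|t|)_+\ge\varepsilon|t|.$$
By Eq. (4), $\mathbb E|t|\le(1+\gamma/2)/\varepsilon$.

The variable $t$ changes only when $z_\pm$ is drawn. It then moves by $\pm h(1-p_\pm)$, with $h=\gamma/B$ and $p_\pm=\sigma(\theta^\top z_\pm)$. Stationarity is thus exactly the hypothesis of Lemma 2. Since $h\le\gamma/(2\varepsilon)$, we obtain
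$$r:=\bar p(z_+)=\bar p(z_-)\ge\frac{\varepsilon}{8B}\cdot\frac\gamma{1+\gamma}.$$
In particular, $\log(1/r)\le(\log(1/\gamma))_++O(\log B)$.

**The frequent point.** The first coordinate of Eq. (2) reads $(1-2\varepsilon)\,a\,(1-\bar p(z_0))=2\varepsilon M(1-r)$. Comparing with Eq. (7),
$$1-\bar p(z_0)\le\sigma(-a)/\sigma(M)=\sigma(-a)(1+e^{-M}).$$
It follows that $\mathcal G_\pi\le\ell(a)+O(e^{-B})+2\varepsilon\log(1/r)$. Substituting the estimates of $\varepsilon$ and $r$, and using $\log(1/\gamma)\le B$, proves the proposition. ∎

### C PROOF OF PROPOSITION 3

The bounds on $\Delta(\gamma)$ follow from Proposition 1, and from Proposition 2 with $a=1+w$ and $B\to\infty$. They also cover the case $B=\infty$ of the second claim. Let now $B<\infty$.

**Lower bound.** If $B\ge L$, Proposition 2 with $a=1+w$ gives a gain of at least $w(1-L/B)-O(\log B/B)$, and $\log B/B\le\log L/L$. If $B<L$, take $Z$ uniform on $\{-1,1\}$. Then $\theta_*=0$, and the gain is at least $-\gamma/2$ by Eq. (4).

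**Upper bound.** Let $m_*=\theta_*^\top Z$ and $p_*=\sigma(m_*)$, and write $\mathrm{kl}$ for the Kullback-Leibler divergence between Bernoulli laws. Since $\nabla F(\theta_*)=0$,
$$F(\theta)-F_*=\mathbb E\,\mathrm{kl}\big(p_*\,\|\,\sigma(\theta^\top Z)\big).$$
Convexity of $\mathrm{kl}$ and Eq. (4) give $\mathbb E\,\mathrm{kl}(p_*\|\bar p(Z))\le\gamma/2$. The divergence dominates the squared Hellinger distance. Hence $\xi=|\sqrt{\bar p(Z)}-\sqrt{p_*}|$ satisfies $\mathbb E\xi\le\sqrt{\gamma/2}$.

For $\lambda\ge0$, we have
$$\sqrt{\bar p(Z)}\le\sqrt{p_*}+\xi\le\sqrt{\max(p_*,\,e^{-\lambda}/2)}\;\big(1+\xi\sqrt{2e^\lambda}\big).$$
Taking logarithms and expectations, with $\log(1+u)\le u$, proves Eq. (8).

Let $N=\sigma(-m_*)(m_*)_-\in[0,B]$. By Eq. (5), $\ell(m_*)\le\log2+N$. Moreover, $\theta_*^\top\nabla F(\theta_*)=0$ gives $\mathbb EN=\mathbb E[\sigma(-m_*)(m_*)_+]\le w$. Since $(N-\lambda)_+\le(1-\lambda/B)_+N$, Eq. (8) yields
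$$F_*-\mathcal G_\pi\le\mathbb E(N-\lambda)_++2\sqrt{\gamma e^\lambda}\le w\,(1-\lambda/B)_++2\sqrt{\gamma e^\lambda}.$$
Take $\lambda=L-2\log L\ge0$. The last term equals $2/L$, and $(1-\lambda/B)_+-(1-L/B)_+\le2\log L/L$ for every $B$. ∎

### D PROOF OF PROPOSITION 4

Throughout, $\gamma$ is larger than a universal constant, and all implied constants are universal.

#### D.1 The example

Let $\theta\sim\pi$. Define $s_k=\theta^{(k)}/\gamma$ for $k=1,2$, and $\tau=\eta\,\theta^{(3)}/\gamma$. Put
$$U_k=\sigma(-\gamma s_k),\qquad D_k=\sigma(\gamma bs_k),\qquad Q=\sigma\big(\gamma(s_1+s_2-\tau)/2\big),\qquad q_0=\sigma(-\gamma\delta\tau).$$
One step of SGD changes $s=(s_1,s_2)$ and $\tau$ as follows.

| Point drawn | $s'-s$ | $\tau'-\tau$ |
|---|---|---|
| $e_k$ | $U_ke_k$ | $0$ |
| $-be_k$ | $-bD_ke_k$ | $0$ |
| $v$ | $\frac12(1-Q)(1,1)$ | $-\frac12\eta^2(1-Q)$ |
| $-v$ | $-\frac12Q\,(1,1)$ | $\frac12\eta^2Q$ |
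| $z_0$ | $0$ | $\delta\eta^2q_0$ |

**Step 1: the rare points have bounded loss.** Eq. (2) gives
$$25\,\mathbb EQ=13-\mathbb Eq_0,\qquad\mathbb ED_k=(1-\kappa/2)\,\mathbb EU_k+(\kappa/2)\,\mathbb Eq_0.$$
By the first identity, $\bar p(v)=\mathbb EQ$ and $\bar p(-v)=1-\mathbb EQ$ are at least $12/25$.

By the second, $|\mathbb EU_k-\mathbb ED_k|\le\kappa/2$. One of $U_k,D_k$ is always at most $1/2$, so $U_k+D_k\le3/2$, and both expectations are at most $4/5$. Thus $\bar p(e_k)=1-\mathbb EU_k$ and $\bar p(-be_k)=1-\mathbb ED_k$ are at least $1/5$. Consequently,
$$\mathcal G_\pi\le203\,\varepsilon\log5-\log(1-\mathbb Eq_0). \tag{10}$$

**Step 2: a drift inequality for $s$.** Consider the set
$$S=\{\min(s_1,s_2)\ge-2b,\ \ \max(s_1,s_2)>3b\},$$
on which $s_1+s_2>b$, and the operator
$$\mathcal Af(s)=\sum_{k=1}^2\big[f(s+U_ke_k)-f(s)\big]+\frac1b\sum_{k=1}^2\big[f(s-bD_ke_k)-f(s)\big].$$
We call the terms of the two sums *up* and *down* terms, including the factor $1/b$ in the latter. We apply $\mathcal A$ to
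$$\psi(s)=\max(s_1,s_2,3b)-2\sum_{k=1}^2\mathrm{clip}(s_k)-\frac3b\sum_{k=1}^2(s_k+b)_-,$$
where $\mathrm{clip}$ is the projection onto $[-3b,3b]$. Its three parts contribute as follows.

- *The maximum.* Up terms are nonnegative. At most one down move lowers the maximum, by at most $b$, so the total is at least $-1$. On the square $[-2b,3b]^2$, down terms vanish and the total is at least $U_1+U_2-10b$.
- *The function $-2\,\mathrm{clip}(s_k)$.* The up term is at least $-12b$. The down term is nonnegative, and equals $2D_k$ if $s_k\in[-2b,3b]$.
- *The function $-(3/b)(s_k+b)_-$.* The up term is nonnegative. It is at least $3$ if $s_k<-2b$, because then $U_k\ge1/2$. If $s_k\ge-b/2$, the down move ends at or above $-b$ (as $D_k\le1/2$ for $s_k\le0$), so the down term vanishes. Otherwise it is at least $-(3/b)e^{-\gamma b^2/2}\ge-b/2$.

We also have $U_k+2D_k\ge1$. Indeed, $D_k\ge1/2$ if $s_k\ge0$, and $1-U_k=\sigma(\gamma s_k)\le D_k$ if $s_k<0$. Adding the contributions,
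$$\mathcal A\psi\ge\begin{cases}-1-25b&\text{on }S,\\ \ \ 2-35b&\text{on }[-2b,3b]^2,\\ \ \ 2-25b&\text{if }\min(s_1,s_2)<-2b.\end{cases}$$
These cases cover the plane, so $\mathcal A\psi\ge1.65-3\cdot1_S$.

The true conditional drift of $\psi(s)$ differs from $\varepsilon\mathcal A\psi$ through the points $\pm v$ and the factor $1-\kappa/2$. These corrections have total weight $26\kappa\varepsilon$ and involve moves of sup-norm at most one. The function $\psi$ is $605$-Lipschitz for that norm, and $26\cdot605\,\kappa<0.03$. Hence
$$\mathbb E[\psi(s')-\psi(s)\mid\theta]\ge3\varepsilon\,(0.54-1_S). \tag{11}$$

**Step 3: the variable $\tau$ is rarely small.** We use a version of the perturbed test function method for slow and fast variables (Kushner, 1984). Let $\chi$ equal $1$ on $(-\infty,b/4]$, equal $0$ on $[b/2,\infty)$, and be affine in between. It is $400$-Lipschitz.

The first four points give $F(\theta)\ge\frac{\varepsilon\gamma}2(|s_1|+|s_2|)$. By Eq. (4), $\mathbb E|\psi(s')|=\mathbb E|\psi(s)|=O(1/\varepsilon)$. Stationarity of $\chi(\tau)\psi(s)$ reads
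$$0=\mathbb E\big[\chi(\tau)(\psi(s')-\psi(s))\big]+\mathbb E\big[(\chi(\tau')-\chi(\tau))\psi(s')\big].$$
Since $|\tau'-\tau|\le\eta^2$, the second term is $O(\eta^2/\varepsilon)$. With Eq. (11), we get
$$\mathbb E[\chi(\tau)1_S]\ge0.54\,\mathbb E\chi(\tau)-O(\eta^2/\varepsilon^2). \tag{12}$$

Next, let $X$ be a primitive of $\chi$. Then $X(\tau')-X(\tau)\ge\chi(\tau)(\tau'-\tau)-200\eta^4$. The point $z_0$ can only increase $\tau$, so $\mathbb E[\tau'-\tau\mid\theta]\ge\frac12\kappa\varepsilon\eta^2(25Q-13)$. Stationarity of $X(\tau)$ therefore gives
$$\mathbb E[\chi(\tau)Q]\le0.52\,\mathbb E\chi(\tau)+O(\eta^2/\varepsilon). \tag{13}$$

When $s\in S$ and $\chi(\tau)>0$, we have $s_1+s_2-\tau\ge b/2$, and so $Q\ge\sigma(\gamma b/4)\ge0.99$. Thus $\mathbb E[\chi(\tau)Q]\ge0.99\,\mathbb E[\chi(\tau)1_S]$. Since $0.99\times0.54>0.53$, Eqs. (12) and (13) imply
$$\mathbb P(\tau\le b/4)\le\mathbb E\chi(\tau)=O(\eta^2/\varepsilon^2)=O(\gamma^{-2}).$$

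**Step 4: conclusion.** If $\tau>b/4$, then $\gamma\delta\tau\ge\gamma\kappa\varepsilon b/8=\log\gamma$, so $q_0\le1/\gamma$. Hence $\mathbb Eq_0=O(1/\gamma)$, and Eq. (10) gives $\mathcal G_\pi=O(\log\gamma/\gamma)$. This proves (a).

#### D.2 The lower bound

Let $\bar q=\mathbb Eq$, and recall that $\bar q\le-\log(1-\bar q)\le\mathcal G_\pi$. Since $q\ge1/2$ when $m\le0$, Eqs. (3) and (5) give
$$\mathbb Em_-\le2\,\mathbb E[qm_-]\le2\,\mathbb E[qm_+]+\gamma\bar q\le1+\gamma\bar q.$$
For $\lambda\in(0,1]$, we have $\ell(\lambda m)\le\lambda m_-+e^{-\lambda m_+}\le\lambda m_-+(2q)^\lambda$. Comparing $\theta_*$ with the shrunken iterate $\lambda\theta$ and using concavity,
$$F_*\le\mathbb EF(\lambda\theta)\le\lambda(1+\gamma\bar q)+(2\bar q)^\lambda.$$
Suppose that $\bar q\le\log\gamma/(20\gamma)$, so that $2\bar q\le\gamma^{-1/2}$. With $\lambda=4/\log\gamma$ and $\log\gamma\ge25$, we obtain
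$$F_*\le4/\log\gamma+1/5+e^{-2}<1/2.$$
This proves (b).

Finally, if $F_*<1/2$ the gain is below $1/2$, and otherwise it is at most $\log2-\log\gamma/(20\gamma)$ by (b). Together with (a), this gives the order of $\log2-\Delta(\gamma)$. ∎

### E PROOF OF PROPOSITION 5

The proof of Lemma 1 applies, with squared gradient norms now bounded by $2$. Eq. (4) becomes $\mathbb EF(\Theta)\le F_*+\gamma$.

Let $w_K=W((K-1)/e)$ and $\sigma_K(u)=e^u/(e^u+K-1)$. The function $u(1-\sigma_K(u))$ is maximal where $(u-1)e^u=K-1$, that is, at $a=1+w_K$. Its maximal value is $w_K$.

**Upper bound.** We have
$$-\log p_y=-\sum_kp_k\log p_k+(p-e_y)^\top\Theta\Phi(x).$$
By stationarity of the squared Frobenius norm of $\Theta$, the last term has expectation at most $\gamma$. The entropy of $p$ is at most $H(1-p_y)+(1-p_y)\log(K-1)$. With $\bar q=\mathbb E(1-p_y)$, Jensen's inequality gives
$$F_*-\mathcal G_\pi\le H(\bar q)+\bar q\log(K-1)+\log(1-\bar q)+\gamma=\bar q\log\frac{(K-1)(1-\bar q)}{\bar q}+\gamma.$$
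Writing $\bar q=1-\sigma_K(u)$, the right side equals $u(1-\sigma_K(u))+\gamma\le w_K+\gamma$.

**The example.** Take $d=K$ and $M\ge a$. The feature vector $\frac a{2M}e_1$ has label $1$ and probability $P_0=1-2(K-1)\varepsilon$. For each $j\ge2$, the two vectors $\frac12(e_1\pm e_j)$ have label $j$ and probability $\varepsilon$ each. We choose $\varepsilon$ so that
$$P_0\,w_K=2(K-1)\,\varepsilon M\sigma_K(M). \tag{14}$$

The gradient of $F$ vanishes at $\Theta_*=2M(e_1-\mathbf 1/K)e_1^\top$. Indeed, its columns $j\ge2$ vanish by the symmetry between the two signs, and its $(1,1)$ entry vanishes by Eq. (14). The other entries of its first column are equal, and the column sums to zero. The features span $\mathbb R^K$, so this minimizer is unique. As $M\to\infty$ with $K$ and $\gamma$ fixed, $\varepsilon$ is of exact order $1/M$ and
$$F_*\to-\log\sigma_K(a)+w_K=\log(1+w_K)+w_K.$$

**The frequent point.** Let $\bar p_0$ be the averaged probability of label $1$ at this point. Stationarity of $\Theta_{11}$ gives $P_0\,a\,(1-\bar p_0)\le2(K-1)\varepsilon M$. By Eq. (14), $1-\bar p_0\le(1-\sigma_K(a))/\sigma_K(M)$.

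**The rare points.** The loss of a vector of logits is at least the largest logit minus the logit of the observed label. Eq. (14) implies $P_0a/M\ge\varepsilon$. Hence, for every $j\ge2$,
$$F(\Theta)\ge\frac\varepsilon2\max_k(\Theta_{k1}-\Theta_{11}),\qquad F(\Theta)\ge\frac\varepsilon2\max_k\big(\Theta_{k1}-\Theta_{j1}+|\Theta_{kj}-\Theta_{jj}|\big).$$
These inequalities show first that any two entries of the first column differ by at most $2F(\Theta)/\varepsilon$. They then give $|\Theta_{kj}-\Theta_{jj}|\le4F(\Theta)/\varepsilon$ for all $k$. Since columns sum to zero, $|\Theta_{jj}|\le4F(\Theta)/\varepsilon$, and so $\mathbb E|\Theta_{jj}|=O(M)$.

The entry $\Theta_{jj}$ changes only when $\frac12(e_1\pm e_j)$ is drawn. It then moves by $\pm\frac\gamma2(1-p_\pm)$, where $p_\pm$ is the predicted probability of label $j$ at that point. Lemma 2 gives $\mathbb Ep_\pm\ge c/M$, with $c>0$ depending only on $K$ and $\gamma$. The rare points thus contribute $O(\log M/M)$ to the loss.

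Altogether, $\mathcal G_\pi\le\log(1+w_K)+o(1)$ as $M\to\infty$, uniformly over stationary $\pi$. Therefore $\Delta_K(\gamma)\ge w_K$. ∎
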